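\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\Var{\mathrm{Var}}
\def\KL{\mathrm{KL}}
\def\one{\mathbf{1}}
\def\CC{\mathcal{C}}
\def\DD{\mathcal{D}}
\def\tO{\widetilde{O}}

\title{Testing Dynamic Network Models from a Few Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magner and Szpankowski test a model of network growth from one trajectory
of length $n$, against alternatives whose distortion from it is of order
$n$. We ask how much further one can go with $k$ independent trajectories.
The candidate model is a uniform or preferential attachment tree, or any
mixture of the two. The alternative is any slowly varying rule that weights
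vertices by their identity, their degree and the time. With one trajectory,
linear distortion is necessary. With two, distortion of order $n^{4/5}$
suffices. More generally, for $2\le k\le n^{1/20}$ we prove a lower bound of
order $n^{4/5}k^{-2/5}$ and give a test that matches it up to a constant
factor. Estimating the distortion is much harder: for every fixed $k$, no
estimator attains accuracy $\varepsilon n/k$ with probability tending to
one, where $\varepsilon>0$ is an absolute constant.
\end{abstract}

\section{Introduction}

A growth mechanism for a network prescribes a new probability distribution
at every time step, and an observed history contains a single draw from
each. Magner and Szpankowski~\cite{MS} asked when such a history reveals
whether a candidate mechanism is correct. They compare mechanisms by a
\emph{distortion} $d_n\in[0,n]$, the expected total variation distance
between the transition laws, summed over $n$ steps. Their main theorem
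applies when $d_n$ exceeds, by a constant multiple of $n$, the sum of two
error terms called non-stationary sampling radii. They also note that their
statistic does not estimate $d_n$ consistently, and suspect that one
trajectory is too little for such estimation. We study both questions when
a few independent trajectories are available.

\paragraph{Related work}
The closest work is~\cite{MS}, from which we take the problem, the
distortion and the slow variation conditions. Counting the links gained by a
vertex in a time window goes back to Jeong, N\'eda and Barab\'asi~\cite{JNB}.
One obstacle to testing from a single trajectory is well known:
preferential attachment is exactly a mixture of models with fixed vertex
weights~\cite{BBCS,Sen}. Those weights are unbounded, and the
representation gives nothing for uniform attachment.

A jump in power between one sample and two is known for independent data.
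It occurs for static graphs with independent edges~\cite{GGCL} and for
testing the average of heterogeneous distributions~\cite{GPSV}. We borrow
from these settings the idea of multiplying residuals from independent
samples. They supply repeated draws from the same distribution, whereas two
growing networks soon differ and never again share a transition law.

Our lower bounds adapt two standard devices. One is Paninski's paired
perturbation~\cite{Pan}. The other is moment matching~\cite{LNS,CL}, which
also underlies the $1/k$ barrier for learning a population of coins from $k$
tosses each~\cite{TKV}. We know of no earlier separation rate for several
trajectories in the framework of~\cite{MS}.

\paragraph{Our contributions}
We show that a second trajectory removes the sampling radii, and that the
critical distortion is then of order $n^{4/5}k^{-2/5}$. The lower bound
holds inside the model class of~\cite{MS}. The matching test also covers
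rules with a random normalizing constant, such as sublinear preferential
attachment with fitness and aging, and assumes no concentration property of
the alternative. We then show that no fixed number of trajectories permits
consistent estimation of $d_n/n$.

Our scope is narrower than that of~\cite{MS} in three ways. Each new vertex
brings one edge. The candidate belongs to the mixture family used in the
experiments of~\cite{MS}. The weight of a vertex depends on the graph only
through its degree.

\subsection{Organization of the paper}
Section~\ref{sec:setting} fixes the problem, and Section~\ref{sec:results}
presents the test and the theorems. Appendix~\ref{sec:proofs} contains the
proofs.

\section{Formal problem setting}\label{sec:setting}

The graph $G_1$ is one vertex with a loop. At step $t$, the new vertex $t+1$
is joined to a vertex $U_t\in[t]$, which produces $G_{t+1}$. We write
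$D_t(v)$ for the degree of $v$ in $G_t$. A model is specified by the
probabilities $\pi_t(v)=\Pr[U_t=v\mid G_t]$.

The candidate model $M_0$ has a known parameter $\beta\in[0,1]$ and
probabilities
\[
 p_t(v)=\frac{\lambda(D_t(v))}{t},\qquad \lambda(d)=\beta+(1-\beta)\frac d2 .
\]
It is preferential attachment for $\beta=0$ and uniform attachment for
$\beta=1$. Note that $1/2\le\lambda(d)\le(d+1)/2\le d$.

\begin{definition}[Slowly varying degree rules]
For $K\ge1$, the class $\DD_K$ consists of the models of the form
\[
 \pi_t(v)=\frac{f(t,v,D_t(v))}{W_t},\qquad W_t=\sum_{u\le t}f(t,u,D_t(u)),
\]
with $f\ge0$ an arbitrary non-random function, that almost surely satisfy
\begin{equation}\label{eq:slow}
 \pi_t(t)\le\frac Kt,\qquad
 \pi_{t+1}(v)\le\Big(1+\frac Kt\Big)\pi_t(v)+\frac Kt\one\{U_t=v\}
 \qquad(v\le t).
\end{equation}
\end{definition}

For comparison, the class $\CC$ of~\cite{MS} requires that (i) $\pi_t(v)$
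depend on the graph only through a vertex statistic $Y_{t,v}$; (ii)
boundedly many of these statistics change at each step; (iii) the newest
vertex have probability $\Theta(1/t)$; and (iv) $\pi_{t+1}(v)-\pi_t(v)$ be
at most $c_1\pi_t(v)/(t+1)$ if $U_t\ne v$, and at most
$c_2(1-\pi_t(v))/(t+1)$ if $U_t=v$, where $c_2<1$.

\begin{example}
We have $M_0\in\DD_1$. Every model of $\CC$ with $Y_{t,v}=D_t(v)$ lies in
some $\DD_K$ and can be written with $W_t=1$. The rules
$f(t,v,d)=\theta_v(v/t)^{b}d^{\,a}$ also lie in some $\DD_K$, for
$0\le a\le1$, $b\ge0$ and fitness values $\theta_v$ between two positive
constants. For these rules $W_t$ is in general random.
\end{example}

\begin{definition}[Distortion]
Along a trajectory of a model $M_1$ with probabilities $\pi_t$, the
\emph{realized distortion} is $\rho_n=\sum_{t<n}d_{TV}(p_t,\pi_t)$. The
distortion of~\cite{MS} is $d_n(M_0,M_1)=\E_{M_1}[\rho_n]$.
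\end{definition}

\paragraph{Problem statement:}
We observe $k$ independent trajectories $(G^i_1,\dots,G^i_n)$, $i\le k$, of
an unknown model, with vertices labeled by arrival time. Let $\bar\rho_n$ be
the average of their realized distortions. A test should usually accept
under $M_0$, and under every $M_1\in\DD_K$ it should rarely accept while
$\bar\rho_n$ is large. This formulation does not presuppose that $\rho_n$
concentrates around $d_n$. The bounds are minimax, so $M_1$ may depend
on~$n$.

\section{Main results}\label{sec:results}

Suppose that a vertex has the same degree at the same time in two
trajectories. Its attachment probabilities then agree up to the ratio of the
two normalizing constants. Our test first checks that this ratio is close to
one, by counting links to recent vertices, almost all of which are leaves in
both graphs. It then correlates the residuals of the two trajectories over
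short time windows. Put
\[
 \Delta=n^{4/5}k^{-2/5},\qquad h=\Delta/n,\qquad L=\log^2n,\qquad
 n'=(\lfloor n^{1/4}\rfloor-1)^4,
\]
and for each vertex $v$ put
\[
 \sigma_v=\sqrt{n/v},\qquad h_v=h\,\sigma_v^{-1/2},\qquad \ell_v=\log(en/v).
\]

For $\sqrt n\le v<n'$, cut the steps $v,\dots,n'-1$ into consecutive
\emph{windows}. A window starting at $s$ has length $\lfloor h_vs\rfloor$,
except that the last one may be shorter. A \emph{cell} is a triple
$c=(v,I,d)$, where $I$ is a window of $v$ with first step $s$, and
$1\le d\le L\sqrt{s/v}$. Define
\[
 \alpha_c=1-\prod_{t\in I}\Big(1-\frac{\lambda(d)}t\Big),\qquad
 w_c=\Big(1+\frac d{\sigma_v}\Big)^2,\qquad
 \langle x,y\rangle=\sum_cw_cx_cy_c .
\]
For a trajectory, let
\[
 X_c=\one\{D_s(v)=d\},\qquad
 J_c=X_c\one\{U_t=v\text{ for some }t\in I\},\qquad
 R_c=J_c-\alpha_cX_c .
\]
Superscripts indicate the trajectory, and $R^{<j}=\sum_{i<j}R^i$. Our
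statistics are
\[
 T=\sum_{i<j}\langle R^i,R^j\rangle,\qquad
 V=\sum_j\sum_cw_c^2\alpha_cX^j_c(R^{<j}_c)^2,\qquad
 \Gamma=\frac1k\sum_i\sum_{v\le n}h_v\ell_vD^i_n(v)^2 .
\]
Finally, let $Q_j$ be the set of integers in $[j^4,(j+1)^4)$, and let
$H_{j,a}=|\{t\in Q_{j+a}:U_t\in Q_j\}|$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm}: \textsc{Cross-Trajectory-Test}$(n,k,\beta,B)$.

\medskip
Input: $k\ge2$ trajectories and a threshold $B\ge1$.\\
Output: accept $M_0$ if all three checks hold, and reject otherwise.
\begin{enumerate}
\item In every trajectory, $D_t(v)\le L\sqrt{t/v}$ for all $v\le t\le n$.
\item In every trajectory, $|H_{j,a}-16\lambda(1)j^2|\le Lj$ for
$a\in\{1,3\}$ and all $j$ with $n^{1/8}/2\le j\le\lfloor n^{1/4}\rfloor-4$.
\item $\Gamma\le B\Delta$, $\;V\le Bh^{-4}$, and $T\le Bh^{-2}$.
\end{enumerate}}}
\end{center}

\begin{theorem}[Two trajectories suffice]\label{thm:upper}
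For every $\delta\in(0,1/2)$ and $K\ge1$ there are constants $B=B(\delta)$
and $A=A(\delta,K)$ such that, for large $n$, all $2\le k\le n^{1/20}$ and
all $M_1\in\DD_K$,
\[
 \Pr_{M_0}[\text{reject}]\le\delta,\qquad
 \Pr_{M_1}\big[\text{accept and }\bar\rho_n\ge A\,n^{4/5}k^{-2/5}\big]\le\delta .
\]
If moreover $W_t$ is non-random under $M_1$ and
$d_n(M_0,M_1)\ge2A\,n^{4/5}k^{-2/5}$, then
$\Pr_{M_1}[\text{accept}]\le2\delta$.
\end{theorem}

No test can improve this rate, even against models of the class $\CC$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $\delta\in(0,1/2)$ there is $\varepsilon>0$ such that the
following holds for large $n$ and all $1\le k\le n$. For every test based on
$k$ trajectories there is $M_1\in\CC\cap\DD_4$, with $W_t=1$ and with
$\rho_n$ non-random, such that
\[
 d_n(M_0,M_1)\ge\varepsilon\,n^{4/5}k^{-2/5},\qquad
 \Pr_{M_0}[\text{reject}]+\Pr_{M_1}[\text{accept}]\ge1-\delta .
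\]
\end{theorem}

Our last result concerns estimation. The same construction shows that the
hypothesis $k\ge2$ in Theorem~\ref{thm:upper} is needed.

\begin{theorem}[No fixed number of trajectories measures the distortion]
\label{thm:est}
There are absolute constants $K_0$ and $\varepsilon_0>0$ with the following
properties.
\begin{enumerate}
\item[(a)] Fix $k\ge1$ and $a\in(0,1/2]$. For large $n$ and every estimator
$\hat d$ based on $k$ trajectories, there is $M_1\in\DD_{K_0}$ such that
\[
 \Pr_{M_1}\big[|\hat d-d_n(M_0,M_1)|\ge\varepsilon_0an/k\big]\ge e^{-ak}/3,
\]
although $\E_{M_1}|\rho_n-d_n(M_0,M_1)|\le n^{2/3}$.
\item[(b)] Fix $\delta\in(0,1/3)$. For large $n$ and every test based on one
trajectory with $\Pr_{M_0}[\text{reject}]\le\delta$, there is
$M_1\in\DD_{K_0}$ such that
$\Pr_{M_1}[\text{accept and }\rho_n\ge\varepsilon_0\delta n]\ge1-3\delta$.
\end{enumerate}
\end{theorem}

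With $a=1/2$, part (a) forces an error of order $n/k$ with probability
bounded away from zero as $n\to\infty$. With $a=1/(2k)$, it forces an error
of order $n/k^2$ with probability at least $1/5$. We do not prove a matching
upper bound for estimation.

\subsection{Running time}
A trajectory occupies at most one cell for each pair $(v,I)$, and $\alpha_c$
is a function of $|I|$ factors. By maintaining the sums $R^{<j}$, the test
can be run in $O(kn^2)$ arithmetic operations. It does not use the value
of~$K$.

\appendix
\section{Proofs}\label{sec:proofs}

The proof of Theorem~\ref{thm:upper} has three parts. First, check 2 forces
$W_t$ to be close to a non-random value, so that each cell has a non-random
bias. Second, check 3 bounds the squared bias on the cells that two
trajectories share. Third, a large realized distortion forces the
trajectories to share many biased cells. The two lower bounds are proved
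afterwards.

Throughout, $C$ denotes a constant depending at most on $K$, and $\tO$ hides
powers of $\log n$. We use two published inequalities. Let $\Psi$ be the
final value of a square-integrable martingale started at $0$, and let
$\mathsf v(\Psi)$ be the sum of the conditional variances of its increments.
For $x,y>0$, the Dubins--Savage inequality~\cite{DS} gives
\begin{equation}\label{eq:DS}
 \Pr[\Psi\le-x-y\,\mathsf v(\Psi)]\le1/(1+xy).
\end{equation}
If the increments are bounded by $1$ and $\mathsf v(\Psi)\le y$, Freedman's
inequality~\cite{Fre} gives $\Pr[|\Psi|\ge x]\le2\exp(-x^2/(2x+2y))$.

\begin{lemma}[Variance of a sum over vertices]\label{lem:var}
For each $v$, let $\Psi(v)$ be the final value of a martingale with
non-random initial value and increments
$\gamma_{t,v}(\one\{U_t=v\}-\pi_t(v))$, where $\gamma_{t,v}$ is determined
by $G_t$. Then $\Var\sum_v\Psi(v)\le2\sum_v\Var\,\Psi(v)$. If $W_t$ is
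non-random, this holds whenever each $\Psi(v)$ is a function of the degree
history of $v$ up to time $n$.
\end{lemma}
\begin{proof}
Fix a step and omit $t$. The conditional covariance of the increments for
$u\ne v$ is
$-\gamma_u\gamma_v\pi(u)\pi(v)\le\frac12(\gamma_u^2+\gamma_v^2)\pi(u)\pi(v)$.
So the total increment has conditional variance at most
$2\sum_v\gamma_v^2\pi(v)(1-\pi(v))$. Sum over steps and take expectations.
If $W_t$ is non-random, each $D_t(v)$ is a Markov chain in the filtration of
$G_t$, so the Doob martingale of $\Psi(v)$ has the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Our parameters satisfy
\begin{equation}\label{eq:par}
 k^2nh^5=1,\qquad n^{-0.22}\le h\le n^{-0.2},\qquad \tO(n^{3/4})=o(\Delta).
\end{equation}
For $v\ge\sqrt n$ we have $\sigma_v\le n^{1/4}$ and $h_vv\to\infty$. The
windows of $v$ satisfy $|I|/s\le h_v$ and $\sum_I|I|/s\le2\ell_v$, and there
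are at most $5\ell_v/h_v$ of them. Every cell has $\alpha_c\le d|I|/s$ and
$1\le w_c\le4L^2$. Since $\sum_{d\ge1}(1+d/\sigma_v)^{-2}\le\sigma_v$ and
$\sum_v\sigma_v^{3/2}\ell_v\le Cn$,
\begin{equation}\label{eq:sums}
 \sum_cw_c^{-1}\le Cn/h,\qquad \sum_vh_v\ell_v\sigma_v^2\le C\Delta .
\end{equation}

We begin by controlling the normalizing constant. Put $\eta_t=L^2t^{-1/4}$,
which is $o(1)$ for $t\ge\sqrt n$.

\begin{lemma}[Calibration]\label{lem:cal}
For each $M_1\in\DD_K$ there is a non-random function
$\bar\pi(t,v,d)\in[0,1]$ with the following property. Call a trajectory
\emph{calibrated} if, for all $\sqrt n\le t<n'$,
\begin{equation}\label{eq:cal}
 |\pi_t(v)-\bar\pi(t,v,D_t(v))|\le\eta_t\,\bar\pi(t,v,D_t(v))
 \quad\text{for all }v\le t .
\end{equation}
Then a trajectory of $M_1$ passes check 2 without being calibrated with
probability $n^{-\omega(1)}$. Also, a trajectory of $M_0$ fails check 2 with
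probability $n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Fix $j$ in the range of check 2 and consider steps
$t\in Q_j\cup\dots\cup Q_{j+3}$. Over these steps
$\prod(1+K/t)=1+O(1/j)$. Iterating \eqref{eq:slow} therefore gives
\begin{equation}\label{eq:young}
 \pi_t(v)\le CD_t(v)/j^4\qquad(v\in Q_j,\ v\le t).
\end{equation}
These vertices have total degree $O(j^3)$, so
$m_t:=\Pr[U_t\in Q_j\mid G_t]\le C/j$. Call a trajectory of positive
probability \emph{regular} if
$|H_{j,a}-\sum_{t\in Q_{j+a}}m_t|\le Lj/2$ for all such $j$ and all
$a\in\{0,1,2,3\}$. By Freedman's inequality, a trajectory is regular with
probability $1-n^{-\omega(1)}$. A regular trajectory has
$\sum_aH_{j,a}\le Cj^2$.

Under $M_0$, regularity gives
$m_t=(\lambda(1)|Q_j|+O(j^2))/t=4\lambda(1)/j+O(j^{-2})$ for
$t\ge(j+1)^4$. Since $|Q_{j+a}|=4j^3+O(j^2)$, check 2 is passed.

Now take a regular trajectory of $M_1$ that passes check 2. The averages of
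$m_t$ over $Q_{j+1}$ and over $Q_{j+3}$ both equal $4\lambda(1)/j+O(L/j^2)$.
By \eqref{eq:slow}, $m_{t'}\le m_t+C/j^2$ for
$(j+1)^4\le t\le t'<(j+4)^4$. Comparing with the earlier and the later
average, we obtain
\begin{equation}\label{eq:mass}
 m_t=4\lambda(1)/j+O(L/j^2)\qquad(t\in Q_{j+2}).
\end{equation}

Take two such trajectories and $t\in Q_{j+2}$. Let $\Lambda$ be the set of
vertices of $Q_j$ that have degree $1$ at time $t$ in both. In either
trajectory, $Q_j\setminus\Lambda$ has total degree $O(j^2)$. By
\eqref{eq:young} and \eqref{eq:mass}, both trajectories give $\Lambda$
probability $4\lambda(1)/j+O(L/j^2)$. That probability is
$\sum_{v\in\Lambda}f(t,v,1)/W_t$, and the numerator is the same in both. So
the two values of $W_t$ have ratio $1+O(Lt^{-1/4})$.

Let $\bar W_t$ be the value of $W_t$ in one fixed such trajectory, or $1$ if
none exists. The sets $Q_{j+2}$ cover $[\sqrt n,n')$, so
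$\bar\pi=\min(1,f/\bar W_t)$ has the required property.
\end{proof}

\paragraph{Decomposition of the residuals.}
For a cell $c=(v,I,d)$, write $\bar\pi_t=\bar\pi(t,v,d)$ and
\[
 \bar\alpha_c=1-\prod_{t\in I}(1-\bar\pi_t),\qquad
 b_c=\bar\alpha_c-\alpha_c,\qquad
 g_{c,t}=X_c\one\{D_t(v)=d\}\prod_{r\in I,\,r>t}(1-\bar\pi_r).
\]
Telescoping the sequence
$X_c\one\{D_t(v)=d\}\prod_{r\in I,\,r\ge t}(1-\bar\pi_r)$ gives
\[
 J_c-\bar\alpha_cX_c=\sum_{t\in I}g_{c,t}(\one\{U_t=v\}-\bar\pi_t).
\]
Also $\sum_tg_{c,t}\bar\pi_t\le X_c\bar\alpha_c$, because
$\sum_t\bar\pi_t\prod_{r>t}(1-\bar\pi_r)=\bar\alpha_c$. Split $R=N+F$, where
$N_c=\sum_{t\in I}g_{c,t}(\one\{U_t=v\}-\pi_t(v))$. On a calibrated
trajectory,
\begin{equation}\label{eq:drift}
 |F_c-X_cb_c|\le\eta_sX_c\bar\alpha_c\le\eta_sX_c(|b_c|+\alpha_c).
\end{equation}
For a fixed vector $y$, the variable $\langle y,N\rangle$ is the final value
of a martingale. At each step, at most one cell of each vertex has
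$g_{c,t}\ne0$, and $g_{c,t}\le1$. Hence, on a calibrated trajectory,
\begin{equation}\label{eq:qv}
 \mathsf v(\langle y,N\rangle)
 \le\sum_cw_c^2y_c^2\sum_{t\in I}g_{c,t}\pi_t(v)
 \le2\sum_cw_c^2y_c^2X_c\bar\alpha_c .
\end{equation}

\paragraph{The error under $M_0$.}
Since $p_t(v)\le(D_t(v)+1)/(2t)$, the expected $r$th rising factorial of
$D_t(v)+1$ grows by a factor at most $1+r/(2t)$ at step $t$. Therefore
\[
 \E_{M_0}D_t(v)^r\le(5r)^r(t/v)^{r/2}.
\]
Taking $r=\lceil\log n\rceil$ shows that check 1 fails with probability
$o(1)$. Lemma~\ref{lem:cal} shows the same for check 2. By \eqref{eq:sums},
$\E\Gamma\le C\Delta$. The $R^i_c$ are centered and independent over $i$, so
\[
 \E V\le k^2\sum_cw_c^2\alpha_c^2\,\E X_c
 \le2k^2\sum_vh_v\ell_v\,\E\big[D_n(v)^2(1+D_n(v)/\sigma_v)^4\big]
 \le Ck^2\Delta=Ch^{-4}.
\]
Under $M_0$ we may use $\bar\pi_t=\lambda(d)/t$ in the decomposition, so
that $R=N$. Revealing the trajectories in order and applying \eqref{eq:qv}
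gives $\E T^2\le2\E V$. The constants here are absolute. By Markov's
inequality, a large $B=B(\delta)$ gives $\Pr_{M_0}[\text{reject}]\le\delta$.

\paragraph{The error under $M_1$.}
Fix $M_1\in\DD_K$. Let $\mathcal A$ be the event that the test accepts and
all $k$ trajectories are calibrated. By Lemma~\ref{lem:cal}, acceptance
outside $\mathcal A$ has probability $o(1)$. Define the shared squared bias
\[
 Z=\sum_{i<j}\sum_cw_cX_c^iX_c^jb_c^2 .
\]

\begin{lemma}[Acceptance bounds the shared bias]\label{lem:Z}
For large $n$, $\Pr[\mathcal A,\ Z>(7B+17/\delta)h^{-2}]\le\delta/2$.
\end{lemma}
\begin{proof}
Write $T=T_1+T_2+T_3$, where
\[
 T_1=\sum_{i<j}\langle F^i,F^j\rangle,\qquad
 T_2=\sum_i\Big\langle\sum_{j>i}F^j,N^i\Big\rangle,\qquad
 T_3=\sum_j\langle R^{<j},N^j\rangle .
\]
Then $T_2$ and $T_3$ are final values of martingales, obtained by revealing
the trajectories in decreasing and increasing order, respectively. We bound
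each term on $\mathcal A$. Using $d^2\le L^2s/v$ and \eqref{eq:par}, for
every $i$,
\begin{equation}\label{eq:err}
 k^2\sum_cw_cX^i_c\eta_s^2\alpha_c^2
 \le\tO(k^2)\sum_v\frac{h\sqrt n}{v}=\tO(k^2h\sqrt n)=o(h^{-2}).
\end{equation}
If $X^i_c=X^j_c=1$, then \eqref{eq:drift} gives
\[
 F^i_cF^j_c\ge b_c^2/2-C\eta_s^2\alpha_c^2,\qquad
 (F^j_c)^2\le C(b_c^2+\eta_s^2\alpha_c^2).
\]
Also $F_c=0$ when $X_c=0$. Thus $T_1\ge Z/2-o(h^{-2})$. By \eqref{eq:qv},
\eqref{eq:err} and Cauchy--Schwarz,
\[
 \mathsf v(T_2)\le8L^2k\sum_{i<j}\sum_cw_cX^i_c(F^j_c)^2
 \le\tO(k)(Z+h^{-2})=o(h^{-2})(Z+h^{-2}).
\]
For $T_3$, use $\bar\alpha_c\le\alpha_c+|b_c|$ and
$\sum_c(R^i_c)^4\le\sum_c(J^i_c+\alpha_cX^i_c)=\tO(n)$. Then
\[
 \mathsf v(T_3)\le2V+\tO(k)\sum_{i<j}\sum_cX^i_cX^j_c|b_c|(R^i_c)^2
 \le2V+\tO(k^2\sqrt n)\sqrt Z .
\]
Since $k^2\sqrt n\,h^3=k^{4/5}n^{-1/10}\le n^{-0.06}$, the last term is also
$o(h^{-2})(Z+h^{-2})$.

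Apply \eqref{eq:DS} to $T_2$ and $T_3$ with $x=4h^{-2}/\delta$ and $y=h^2$.
Outside an event of probability $\delta/2$, on $\mathcal A$ we have
\[
 Bh^{-2}\ge T\ge Z/2-(8/\delta+2B)h^{-2}-o(Z+h^{-2}),
\]
which proves the lemma.
\end{proof}

To connect $Z$ with the distortion, we compare the degree of each vertex $v$
with a \emph{killed chain}. It starts in state $1$ at time $v$. For a step
$t$ and a state $d$, put
\[
 \pi^-=(1-\eta_t)\bar\pi(t,v,d),\qquad
 \pi^+=\min\{1,(1+\eta_t)\bar\pi(t,v,d)\}.
\]
The chain moves to $d+1$ with probability $\pi^-$, stays at $d$ with
probability $1-\pi^+$, and is killed otherwise. For $c=(v,I,d)$, let $q_c$
be the probability that it is at $d$ at the first step of $I$.

Let $\tau$ be the first $t\in[\sqrt n,n')$ at which \eqref{eq:cal} fails,
with $\tau=n'$ if there is none. This is a stopping time, and
$\pi^-\le\pi_t(v)\le\pi^+$ for $\sqrt n\le t<\tau$.

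\begin{lemma}[Occupation of cells]\label{lem:occ}
Let $y_c\ge0$ be non-random, with $\sum_I\max_dy_{(v,I,d)}\le Y$ for every
$v$. If $m=\sum_cq_cy_c>0$, then
$\Pr[\text{calibrated},\ \sum_cX_cy_c<m/2]\le8Y/m$.
\end{lemma}
\begin{proof}
View $y_c$ as a reward for being in state $d$ at the first step of $I$. Let
$\Phi_t(v)$ be the reward collected by $v$ before time $t$, plus the
expected reward from time $t$ onward of the killed chain started at
$D_t(v)$. For $t<v$ put $\Phi_t(v)=\Phi_v(v)$. Then $0\le\Phi_t(v)\le Y$,
the initial values sum to $m$, and $\sum_v\Phi_{n'}(v)=\sum_cX_cy_c$.

Before $\tau$, the probabilities of moving and of staying are at least those
of the killed chain. So $\Phi_{t\wedge\tau}(v)$ is a submartingale. With the
convention $0/0=1$,
\[
 \Psi_t(v)=\Phi_{t\wedge\tau}(v)\prod_{r<t\wedge\tau}
 \frac{\Phi_r(v)}{\E[\Phi_{r+1}(v)\mid G_r]}
\]
is a martingale with $0\le\Psi_t(v)\le\Phi_{t\wedge\tau}(v)$. Given $G_t$,
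its next value depends only on whether $U_t=v$, so Lemma~\ref{lem:var}
applies. Thus $\sum_v\Psi_{n'}(v)$ has mean $m$ and variance at most $2Ym$.
Chebyshev's inequality finishes the proof.
\end{proof}

Put $u_c=(\alpha_c-\bar\alpha_c)_+\le\min(\alpha_c,|b_c|)$ and
$\mu=\sum_cq_cu_c$. The number $\mu$ is non-random.

\begin{lemma}[Distortion and bias]\label{lem:dist}
$\E[\bar\rho_n\one_{\mathcal A}]\le\mu+C(B+1)\Delta$.
\end{lemma}
\begin{proof}
Call a trajectory \emph{good} if it is calibrated and passes check 1. We
first bound $\rho_n$ on a good trajectory. With $x_t(v)=p_t(v)-\pi_t(v)$ we
have $\rho_n=\sum_{t,v}x_t(v)_+$. The steps $t\ge n'$ contribute
$O(n^{3/4})$. By check 1, the vertices $v<\sqrt n$ contribute
$\tO(n^{3/4})$. Any other vertex $v$ is chosen in at most $D_n(v)$ of its
windows, and each of these contributes at most $h_vD_n(v)$.

For a window $I$ in which $v$ is not chosen, use
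\[
 \sum_{t\in I}x_t(v)_+\le\Big(\sum_{t\in I}x_t(v)\Big)_+
 +|I|\sum_{t\in I}|x_{t+1}(v)-x_t(v)| .
\]
By \eqref{eq:slow}, the positive parts of the entries of $\pi_{t+1}-\pi_t$
sum to at most $3K/t$. The entries sum to zero, so
$\|\pi_{t+1}-\pi_t\|_1\le6K/t$. The same holds for $p_t$. Since $|I|\le ht$
for $t\in I$, the last terms above total at most $Chn=C\Delta$.

For the first term, let $c$ be the occupied cell,
$P=\sum_{t\in I}p_t(v)$ and $\bar P=\sum_{t\in I}\bar\pi_t$. From
$\alpha_c\ge P-P^2$ and $\bar\alpha_c\le\bar P$ we get
\[
 \sum_{t\in I}x_t(v)\le(1-\eta_s)(P-\bar P)+\eta_sP\le u_c+P^2+\eta_sP .
\]
The terms $\eta_sP$ total at most $2\sum_{t<n}\eta_t=\tO(n^{3/4})$. The
terms $P^2$ belonging to $v$ total at most $2h_v\ell_vD_n(v)^2$. Averaging
over trajectories gives, on $\mathcal A$,
\begin{equation}\label{eq:rho}
 \bar\rho_n\le\frac1k\sum_i\sum_cX^i_cu_c+3\Gamma+C\Delta .
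\end{equation}

It remains to bound $\E[\one_{\rm good}\sum_cX_cu_c]$. After each step
$v\le t<\tau$, mark the vertex $v$ using extra randomness. The marking
probability is $1-\pi^-/\pi_t(v)$ if $U_t=v$, and
$1-(1-\pi^+)/(1-\pi_t(v))$ otherwise. Unmarked transitions then have exactly
the probabilities of the killed chain. So the probability that the
trajectory is calibrated, $v$ is never marked and $X_c=1$ is at most $q_c$.

The conditional probability of a mark at step $t$ is
$\pi^+-\pi^-\le4\eta_t\pi_t(v)$. Hence
\[
 \Pr[\text{good},\ v\text{ marked}]
 \le4\,\E\sum_{t<n}\eta_t\one\{U_t=v,\ D_t(v)\le L\sqrt{t/v}\}.
\]
Each degree $d\le L\sigma_v$ contributes at most one term to this sum, and
that term has $t\ge v(d/L)^2$. So the sum is at most
$L^{5/2}v^{-1/4}\sum_{d\le L\sigma_v}d^{-1/2}=\tO(n^{1/4}v^{-1/2})$. The
cells of $v$ always contribute at most $2L\sigma_v\ell_v$ to $\sum_cX_cu_c$.
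Therefore
\[
 \E\Big[\one_{\rm good}\sum_cX_cu_c\Big]
 \le\mu+\sum_v\tO(n^{3/4}/v)=\mu+o(\Delta).
\]
Combine this with \eqref{eq:rho} and $\Gamma\le B\Delta$.
\end{proof}

We can now finish the proof. Let $A'$ be a large constant depending on
$\delta$ and $K$. If $\mu\le A'\Delta$, then Lemma~\ref{lem:dist} and
Markov's inequality give
$\Pr[\mathcal A,\ \bar\rho_n\ge A\Delta]\le\delta/2$ for a suitable $A$.

If $\mu>A'\Delta$, then Cauchy--Schwarz and \eqref{eq:sums} give
\[
 m:=\sum_cw_cq_c^2u_c^2\ge\frac{\mu^2}{\sum_cw_c^{-1}}\ge\frac{A'^2nh^3}{C}.
\]
Fix $i<j$. Apply Lemma~\ref{lem:occ} to trajectory $i$ with
$y_c=q_cw_cu_c^2$. Then condition on trajectory $i$ and apply it to
trajectory $j$ with $y_c=X^i_cw_cu_c^2$. In both cases
$y_c\le w_c\alpha_c^2$, so we may take
$Y=\tO(\max_{v\ge\sqrt n}h_v\sigma_v^2)=\tO(hn^{3/8})$. It follows that
\[
 \Pr\Big[\mathcal A,\ \sum_cw_cX^i_cX^j_cu_c^2<m/4\Big]\le24Y/m .
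\]
The union bound over all pairs is $\tO(k^{14/5}n^{-9/40})=o(1)$. So on
$\mathcal A$, outside an event of probability $o(1)$,
\[
 Z\ge\binom k2\frac m4\ge\frac{A'^2h^{-2}}{C}.
\]
For $A'$ large, Lemma~\ref{lem:Z} now gives
$\Pr[\mathcal A]\le\delta/2+o(1)$. The first assertion of the theorem
follows in both cases.

For the second assertion, let $W_t$ be non-random and put
\[
 \tilde\rho=\sum_{t<n}\Big(1-\sum_{v\le t}\min\{p_t(v),\pi_t(v)\}
 \one\{D_t(v)\le L\sqrt{t/v}\}\Big).
\]
Then $\tilde\rho\ge\rho_n$, with equality when check 1 is passed. The terms
belonging to $v$ depend only on its degree history and total at most
$2L\sigma_v$. By Lemma~\ref{lem:var}, $\Var\,\tilde\rho=\tO(n)$, while
$\E\tilde\rho\ge2A\Delta$. So the probability of accepting with
$\bar\rho_n<A\Delta$ is $o(1)$, and the first assertion completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n_0=\lceil n/2\rceil$ and $\ell=\lfloor\kappa\Delta\rfloor$, for a small
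constant $\kappa\in(0,1)$. Starting at $n_0$, place as many consecutive
intervals $I_b$ of length $\ell$ as fit in $[n_0,n)$. On these intervals let
$\phi(t)$ be the distance from $t$ to $n_0+\ell\mathbb Z$, and let
$\phi(t)=0$ elsewhere. Given signs $z_{j,b}\in\{-1,1\}$, define for
$t\in I_b$ and $j\le n/4$
\[
 \pi_t(2j-1)=p_t(2j-1)+z_{j,b}\frac{\phi(t)}{n^2},\qquad
 \pi_t(2j)=p_t(2j)-z_{j,b}\frac{\phi(t)}{n^2}.
\]
All other probabilities equal those of $M_0$. Since $\phi\le\ell/2$, we have
$\pi_t(v)\ge1/(4n)$ for $t\le n$. Along every trajectory,
\[
 \rho_n=\lfloor n/4\rfloor\sum_t\phi(t)/n^2=(1+o(1))\,\ell/32 .
\]

Conditions (i)--(iii) of $\CC$ hold as for $M_0$, with $Y_{t,v}=D_t(v)$. The
perturbation changes only at steps $n_0\le t<n$, and by at most $n^{-2}$ at
each. At such a step an unchosen vertex gains at most
$n^{-2}\le4\pi_t(v)/(t+1)$. The chosen vertex gains at most
\[
 \frac{1/2-p_t(v)}{t+1}+\frac1{n^2}\le\frac34\cdot\frac{1-\pi_t(v)}{t+1}.
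\]
So all these models lie in $\CC\cap\DD_4$.

Choose the signs independently and uniformly. Let $\bar P$ be the resulting
law of the $k$ trajectories, and let $P_0$ be their law under $M_0$. We first
bound the information that the data carry about one sign $z_{j,b}$. Fix the
other signs, and let $P_\pm$ be the laws of the data for $z_{j,b}=\pm1$.
Given the other signs,
\[
 \E\big[\E[z_{j,b}\mid\text{data}]^2\big]
 =\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}
 \le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2
 \le\KL(P_+\|P_-)\le\frac{8k\ell^3}{n^3}.
\]
The last bound is the chain rule. The two laws differ at no more than
$k\ell$ steps, each with $\chi^2$ divergence at most
$2(\ell/n^2)^2\cdot4n$. By Jensen's inequality, the same bound holds for the
posterior mean of $z_{j,b}$ given only a part of the data.

Now reveal the data one step at a time. Under $\bar P$, the conditional law
of a step is $\pi_t$ with each sign replaced by its posterior mean. Its
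expected $\chi^2$ divergence from $p_t$ is at most
$(\ell/n)^2\cdot8k\ell^3/n^3$. There are fewer than $kn$ steps, so
\[
 \KL(\bar P\|P_0)\le8k^2\ell^5/n^4\le8\kappa^5 .
\]
For small $\kappa$, Pinsker's inequality gives
$d_{TV}(\bar P,P_0)\le\delta$. The two error probabilities of any test then
sum to at least $1-\delta$ on average over the signs, and hence for some
choice of signs. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

We change the weights of old leaves so that the likelihood dominates a
function that is affine in each hidden parameter. Let
$n_0=\lceil n/2\rceil$, $r_t=\lambda(1)/t$ and $a\in(0,1/2]$. For
$n_0\le t\le n$ and $\zeta\in[-1,1]$, put
\[
 \phi_t=\frac{a(t-n_0)}n,\qquad
 S_t(\zeta)=1-\zeta\sum_{u=n_0}^{t-1}r_u\phi_u,\qquad
 x_t(\zeta)=\frac{\zeta\phi_t}{S_t(\zeta)} .
\]
Set $x_t=0$ for $t<n_0$ and $x_t=x_n$ for $t>n$. Since
$\sum_{n_0\le u<n}r_u\le1$, we have $3/4\le S_t\le5/4$, $|x_t|\le a$ and
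$|x_{t+1}-x_t|=O(1/n)$. Moreover,
\begin{equation}\label{eq:tel}
 1-r_tx_t(\zeta)=S_{t+1}(\zeta)/S_t(\zeta)\qquad(n_0\le t<n).
\end{equation}

For $z\in[-1,1]^{n_0}$, let $M^z$ be the model with
$f(t,v,1)=\lambda(1)(1+x_t(z_v))$ for $v\le n_0$, and $f(t,v,d)=\lambda(d)$
otherwise. Let $\Lambda_t=\{v\le n_0:D_t(v)=1\}$. For $t\ge n_0$,
\[
 W_t=t(1+\xi_t),\qquad \xi_t=r_t\sum_{v\in\Lambda_t}x_t(z_v),\qquad|\xi_t|\le a .
\]
In one step, unchosen weights change by a factor $1+O(1/t)$, while the
chosen weight and $W_t$ change by $O(1)$. So $M^z\in\DD_{K_0}$ for an
absolute constant $K_0$.

For a centered law $\nu$ on $[-1,1]$, let $\bar P_\nu$ be the law of $k$
independent trajectories of $M^z$, when the $z_v$ are first drawn
independently from $\nu$.

\begin{lemma}[Moment matching]\label{lem:mm}
If the centered laws $\nu$ and $\nu'$ have the same first $k$ moments, then
$d_{TV}(\bar P_\nu,\bar P_{\nu'})\le1-e^{-ak}$.
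\end{lemma}
\begin{proof}
Let $y_t=x_t(z_{U_t})$ if $U_t\in\Lambda_t$, and $y_t=0$ otherwise. With
products over $n_0\le t<n$, the likelihood ratio of one trajectory with
respect to $M_0$ is $\mathcal L_z=\prod_t(1+y_t)/(1+\xi_t)$. Define
\[
 \widetilde{\mathcal L}_z=\prod_t\Big[(1+y_t)
 \prod_{v\in\Lambda_t\setminus\{U_t\}}(1-r_tx_t(z_v))\Big]>0 .
\]
Two uses of $1+x\le e^x$ give
\[
 \widetilde{\mathcal L}_z/\mathcal L_z
 \le\prod_t(1+\xi_t)e^{-\xi_t+ar_t}\le e^a .
\]
By \eqref{eq:tel}, $\widetilde{\mathcal L}_z$ is a product over
$v\in\Lambda_{n_0}$. The factor of $v$ is $S_t(z_v)+z_v\phi_t$ if $v$ is
first chosen at step $t<n$, and $S_n(z_v)$ if it is never chosen. Each
factor is affine in $z_v$ and equals $1$ at $z_v=0$.

Let $\widetilde P$ be the measure with density
$\E_z\prod_{i\le k}\widetilde{\mathcal L}_z(G^i)$ with respect to the law of
$k$ trajectories of $M_0$. The product has degree at most $k$ in each $z_v$,
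so $\widetilde P$ is the same for $\nu$ and $\nu'$. Both $\bar P_\nu$ and
$\bar P_{\nu'}$ dominate $e^{-ak}\widetilde P$. Since $\nu$ is centered,
$\E_z\widetilde{\mathcal L}_z=1$. By Jensen's inequality, the total mass of
$\widetilde P$ is $\E_z(\E_{M_0}\widetilde{\mathcal L}_z)^k\ge1$.
\end{proof}

\begin{lemma}[The distortion measures the absolute moment]\label{lem:lln}
There is a number $\kappa_n\ge an/C$, with $C$ absolute and $\kappa_n$
independent of $\nu$, such that under the joint law of $z$ and one
trajectory,
\[
 \E\Big|\rho_n-\kappa_n\int|\zeta|\,d\nu(\zeta)\Big|=O(\sqrt n).
\]
\end{lemma}
\begin{proof}
For $n_0\le t\le n$ let $s_t=\prod_{n_0\le u<t}(1-r_u)\in[1/3,1]$. For a
function $g$ with $|g|\le1$, put
\[
 \Sigma_t(g)=\sum_{v\in\Lambda_t}\frac{g(z_v)}{s_tS_t(z_v)} .
\]
By \eqref{eq:tel}, given $z$ and $G_t$, one step multiplies the expectation
of the term of $v$ by
\[
 \frac{1-r_t(1+x_t(z_v))/(1+\xi_t)}{(1-r_t)(1-r_tx_t(z_v))}
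 =1+O(|\xi_t|/n+n^{-2}).
\]
So $\Sigma_t(g)$ has drift $O(|\xi_t|+1/n)$ and increments $O(1)$. Hence
\begin{equation}\label{eq:gron}
 \E|\Sigma_t(g)-\Sigma_{n_0}(g)|\le C\sqrt n+C\sum_{n_0\le u<t}\E|\xi_u| .
\end{equation}
Now $\xi_t=r_t\phi_ts_t\Sigma_t(\mathrm{id})$. The graph $G_{n_0}$ is
independent of $z$, so $\E|\Sigma_{n_0}(\mathrm{id})|\le\sqrt n$. By
\eqref{eq:gron} and Gronwall's inequality, $\E|\xi_t|=O(n^{-1/2})$. The
right side of \eqref{eq:gron} is therefore $O(\sqrt n)$.

Next,
\[
 d_{TV}(p_t,\pi_t)=\tfrac12r_t\phi_ts_t\,\Sigma_t(|\cdot|)+O(|\xi_t|).
\]
By Lemma~\ref{lem:var}, $\Var|\Lambda_{n_0}|\le n$. Together with the
independence of the $z_v$, this shows that $\Sigma_{n_0}(|\cdot|)$ is within
$O(\sqrt n)$ of $\E|\Lambda_{n_0}|\int|\zeta|\,d\nu$ in mean. Summing over
$t$ proves the estimate with
\[
 \kappa_n=\tfrac12\,\E|\Lambda_{n_0}|\sum_{n_0\le t<n}r_t\phi_ts_t .
\]
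Finally,
$\E|\Lambda_{n_0}|\ge\sum_{v=2}^{n_0}\prod_{t=v}^{n_0-1}(1-1/t)=n_0/2$,
so $\kappa_n\ge an/C$.
\end{proof}

For part (a) we use Lemma~1 of~\cite{CL}. For each even $r\ge2$, it gives
symmetric laws $\nu,\nu'$ on $[-1,1]$ with the same first $r$ moments, whose
first absolute moments differ by $2e_r$. Here $e_r>0$ is the error of best
uniform approximation of $|\zeta|$ on $[-1,1]$ by polynomials of degree at
most $r$. By Bernstein's theorem, $re_r$ tends to a positive limit.

Take $r=2k$. The two centers in Lemma~\ref{lem:lln} are then at least
$an/(Ck)$ apart. By Lemma~\ref{lem:mm}, under one of the two mixtures
$\hat d$ falls on the wrong side of their midpoint with probability at least
$e^{-ak}/2$. By Lemma~\ref{lem:lln} and Markov's inequality, outside a set
of $z$ of probability $o(1)$, the mean distance under $M^z$ from $\rho_n$ to
the corresponding center is at most $n^{2/3}/2$. For these $z$, the
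distortion $d_n(M_0,M^z)$ is also within $n^{2/3}/2$ of that center. One of
them therefore satisfies (a).

For part (b), take $k=1$ and $a=\delta$. Let $\nu$ be uniform on $\{-1,1\}$
and let $\nu'$ be the point mass at $0$, which gives $M_0$. By
Lemma~\ref{lem:mm}, the test accepts under $\bar P_\nu$ with probability at
least $1-2\delta$. By Lemma~\ref{lem:lln}, $\rho_n\ge\kappa_n/2$ with
probability $1-o(1)$. Averaging over $z$ yields the required model. \qed

\end{document}
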